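# Monotonic convergence of a multiplicative algorithm for matrix-valued designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotonicity theorem of Yu [*Ann. Statist.* **38** (2010) 1593–1606] is extended from weight vectors to nonnegative definite matrices of unit trace, under a weaker concavity condition on the criterion. The extended algorithm is explicit and needs no line search. At power one, its off-diagonal entries are forced by monotonicity. For analytic concave criteria and under nondegeneracy conditions, the iterates converge to a global optimum, at a linear rate under strict complementarity. Kiefer's criteria and maximum likelihood quantum tomography serve as illustrations.

## 1. A class of algorithms for matrix-valued designs

The multiplicative algorithm of Silvey, Titterington and Torsney (1978) maximizes a criterion $\phi(\sum_i w_iA_i)$ over probability vectors $w$, where the $A_i$ are nonnegative definite information matrices. It iterates
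$$
w_i^+=\frac{w_id_i^\lambda}{\sum_jw_jd_j^\lambda},\qquad d_i=\frac{\partial}{\partial w_i}\phi\Big(\sum_jw_jA_j\Big).\tag{1}
$$
Yu (2010, Theorem 1) proved that (1) never decreases the criterion if $0<\lambda\le1$ and
$$\psi(N)\equiv-\phi(N^{-1})$$
is increasing and concave. We study problems in which the design is itself a matrix.

Let $\mathbb H$ be the space of $n\times n$ real symmetric matrices, or that of complex Hermitian matrices. Matrix inequalities refer to the nonnegative definite ordering, $X^*$ is the adjoint of $X$, and $\|X\|$ is its Frobenius norm. Put
$$
\bar\Omega=\{W\in\mathbb H:W\ge0,\ \operatorname{tr}W=1\},\qquad \Omega=\{W\in\bar\Omega:W>0\}.
$$
The *moment map* $M$ is a linear map from $\mathbb H$ to the real symmetric $m\times m$ matrices, with $M(W)\ge0$ for $W\ge0$ and $M(I)>0$. Given $\phi$, continuously differentiable on positive definite matrices, we maximize
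$$
F(W)=\phi(M(W))\quad\text{over}\quad\Omega_+=\{W\in\bar\Omega:M(W)>0\}\supset\Omega .
$$
We call $M$ *separable* if it is a finite sum
$$
M(W)=\sum_i\operatorname{tr}(B_iW)A_i,\qquad A_i\ge0,\quad B_i\ge0,\quad B_i\ne0.\tag{2}
$$
The classical problem is the case $B_i=e_ie_i^\top$, where the $e_i$ are the coordinate vectors.

Matrix-valued designs arise when the input $x$ ranges over the unit sphere and the information is quadratic in $x$. A design measure $\xi$ then enters only through $W=\int xx^*\,d\xi$. Independent Poisson counts with means $(x^*B_ix)\,\eta_i(\theta)$ lead to (2). Independent unit-variance normal responses with means $\theta^\top L_kx$ lead to $M(W)=\sum_kL_kWL_k^\top$, which need not be separable. Another instance is the log-likelihood of quantum state tomography,
$$
F(W)=\sum_if_i\log\operatorname{tr}(B_iW),\qquad f_i>0,\tag{3}
$$
for which $A_i=e_ie_i^\top$ and $\phi(M)=\sum_if_i\log M_{ii}$.

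The gradient $D=D(W)\in\mathbb H$ is defined by $\operatorname{tr}(DX)=\operatorname{tr}\{\phi'(M(W))M(X)\}$ for $X\in\mathbb H$. Since $D$ and $W$ need not commute, the product in (1) has many possible meanings. Ours uses, for $q>0$, the mean
$$
\mu_q(a,b)=\frac{q+1}{q}\,\frac{ab\,(a^q-b^q)}{a^{q+1}-b^{q+1}},\qquad\mu_q(a,a)=a .
$$
For distinct $a,b>0$ it equals $\int_b^as^{-q-1}ds\big/\int_b^as^{-q-2}ds$, so it lies between $a$ and $b$. It is continuous on $[0,\infty)^2$ and homogeneous of degree one.

**Algorithm I.** Fix $q>0$, $\lambda\in(0,1]$ and $W^{(0)}\in\Omega$. Given $W=W^{(t)}$, pass to an orthonormal eigenbasis of $D(W)$. Let $d_1,\dots,d_n$ be the eigenvalues, and write $w_j=W_{jj}$. Define $W^{(t+1)}=W^+$ in this basis by
$$
W^+_{jk}=\frac{\mu_q(d_j^\lambda,d_k^\lambda)}{\sum_lw_ld_l^\lambda}\,W_{jk}.\tag{4}
$$

The result does not depend on the choice of eigenbasis. The diagonal entries follow (1), so for a classical problem with diagonal $W$ the two algorithms coincide, whatever the value of $q$. For $q=1$ the mean is the harmonic mean. If also $D>0$, then (4) amounts to solving the Lyapunov equation
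$$
D^{-\lambda}V+VD^{-\lambda}=2W
$$
and setting $W^+=V/\operatorname{tr}V$.

Several other matrix versions of (1) have been studied, mostly for (3).

- The iteration $W^+\propto DWD$ can cycle. Diluted versions with a line search were developed by Řeháček et al. (2007) and Gonçalves, Gomes-Ruggiero and Lavor (2014).
- Lin, Cheng and Li (2021) proposed $W^+\propto\exp(\log W+\log D)$ and bounded the error of the averaged iterates by $(\log n)/t$. Zhao (2022) extended this to symmetric cones.
- Murk et al. (2026) proved that the Petz iteration $W^+=W^{1/2}DW^{1/2}$ is monotonic for the tomographic likelihood, and that subsequences converge to fixed points.

Section 5 shows that the undiluted first iteration and the second are not monotonic, whatever power of $D$ is used, and that the third can converge to a nonoptimal point. Soh and Varvitsiotis (2021) gave a monotonic matrix update for a different problem, least squares factorization. For weight vectors, Zhao (2025) simplified Yu's proof, and Chu and Li (2026) developed a theory of convergence rates. The latter authors note that the appropriate matrix form of the update is unsettled.

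## 2. Main result

We give two conditions, either of which makes Algorithm I monotonic. Write $\phi_0(M)=\log\det M$, $\phi_p(M)=\operatorname{tr}M^p$ for $0<p\le1$, and $\phi_p(M)=-\operatorname{tr}M^p$ for $p<0$.

- **Condition A.** The map $M$ is separable, $\psi$ is increasing, and
$$
u\mapsto\psi\Big(\sum_iu_i^{1/q}N_i\Big)\quad\text{is concave on the positive orthant}\tag{5}
$$
for every finite family of matrices $N_i\ge0$ with positive definite sum.

- **Condition B.** The moment map is arbitrary, and $\phi(M)$ is a nonnegative combination of finitely many functions $\phi_p(K^\top MK+M_0)$, with $0\le p\le1$, $M_0\ge0$ and $K^\top K+M_0>0$.

For $q=1$, (5) says exactly that $\psi$ is concave. For increasing $\psi$ it becomes weaker as $q$ grows. Under either condition $\phi$ is increasing, so $D\ge0$. We use the conventions $0^0=1$ and $D^0=I$.

**Theorem 1 (General monotonicity).** *Assume Condition A or B, and let $0<\lambda\le\min(1,1/q)$. Suppose that $W\in\Omega_+$, $\phi'(M(W))\ne0$ and $M(W^+)>0$. Then $W^+\in\Omega_+$ and*
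$$
F(W^+)-F(W)\ \ge\ \frac1q\Big[\operatorname{tr}(WD)-\{\operatorname{tr}(WD^\lambda)\}^q\operatorname{tr}(WD^{1-q\lambda})\Big]\ \ge\ 0.\tag{6}
$$
*If $D>0$, then $M(W^+)>0$ holds automatically, and $W>0$ implies $W^+>0$.*

Some special cases show the scope of the theorem.

(i) Take $q=1$ in Condition A. Every criterion covered by Yu's theorem is then covered for matrix-valued designs with a separable moment map, over the same range $0<\lambda\le1$. This includes the D-, A- and c-criteria. Yu's theorem is the case of diagonal $W$ and $B_i=e_ie_i^\top$.

(ii) Let $\phi(M)=-\operatorname{tr}\{(K^\top M^{-1}K)^{-p}\}$, with $p<-1$ and $K$ of full column rank. Then $\psi(N)=\operatorname{tr}\{(K^\top NK)^{-p}\}$ is increasing but not concave. Take $q=-p$. A theorem of Epstein (1973) [see also Carlen and Lieb (2008)] states that, for $q\ge1$ and any fixed $L$, the function $A\mapsto\operatorname{tr}\{(L^\top A^{1/q}L)^q\}$ is concave on positive definite matrices. Apply it with $A=\operatorname{Diag}(u)\otimes I_m$, and with $L$ formed by stacking the $N_i^{1/2}K$. This gives (5), so for separable $M$ Algorithm I is monotonic when $0<\lambda\le-1/p$. As a by-product, the diagonal case contains the range $\lambda\le1/(1-p)$ whose validity is left open in Yu (2010, Section 5).

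(iii) Condition B covers D-optimality for every moment map. It also covers sums of log determinants of diagonal blocks, as in Bayesian D-optimality with a finitely supported prior.

(iv) The likelihood (3) satisfies Condition B, with $K=e_i$. If $\sum_if_i=1$ and $\sum_iB_i>0$, the choice $q=\lambda=1$ gives a monotonic iteration with no tuning parameter:
$$
D^{-1}W^++W^+D^{-1}=2W,\qquad D=\sum_i\frac{f_iB_i}{\operatorname{tr}(B_iW)} .
$$

At $\lambda=1$ there is no freedom in the off-diagonal part of (4), if the diagonal part is to follow (1) and Yu's class of criteria is to be retained. Write $\bar d=\operatorname{tr}(WD)$.

**Theorem 2 (Uniqueness).** *Let $W\in\Omega$, and let $D>0$ have distinct eigenvalues. Let $V\in\bar\Omega$ satisfy $V_{jj}=w_jd_j/\bar d$ in an eigenbasis of $D$. The following are equivalent.*

1. *$F(V)\ge F(W)$ for $\phi=\phi_{-1}$ and every separable $M$ such that $D(W)=D$ and $M(V)>0$.*
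2. *$V$ is given by (4) with $q=\lambda=1$.*

The proof of Theorem 1 keeps the outline of Yu's argument, in the form given by Zhao (2025): a matrix Cauchy–Schwarz inequality, a tangent bound and Jensen's inequality. That argument uses the ratios $w_i/w_i^+$, which have no direct counterpart here. The new ingredient is an auxiliary matrix $U$, tied to $W$ and $W^+$ by a Hölder inequality that holds for all positive linear functionals at once.

Section 3 proves Theorems 1 and 2. Section 4 treats convergence, and Section 5 gives counterexamples for other updates.

## 3. Explaining the monotonicity

Put $\alpha=1/(q+1)$. Let $P>0$ have eigenvalues $p_j$. Define a linear map $H_P$ on $\mathbb H$ by $H_P(X)_{jk}=\mu_q(p_j,p_k)X_{jk}$ in an eigenbasis of $P$. When $D>0$, the update is $W^+=H_P(W)$ with $P=D^\lambda/\operatorname{tr}(WD^\lambda)$.

**Lemma 1.** *The map $H_P$ preserves nonnegative definiteness and depends continuously on $P>0$. For $W\ge0$ and $V=H_P(W)$ there is a matrix $U\ge0$, linear in $W$, such that $U_{jj}=p_j^{-q}W_{jj}$ and*
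$$
z^\alpha W\le(1-\alpha)V+\alpha zU\qquad\text{for all }z>0.\tag{7}
$$
*Consequently, if a linear functional $\ell$ is nonnegative on nonnegative definite matrices, then*
$$
\ell(W)^{q+1}\le\ell(V)^q\,\ell(U).\tag{8}
$$

*Proof.* We use the classical formula [Bhatia (1997), Chapter V]
$$
x^\alpha=\int_0^\infty\frac{x}{x+s}\,\nu(ds),\qquad\nu(ds)=\frac{\sin\pi\alpha}{\pi}s^{\alpha-1}ds .
$$
Put $x_j=p_j^{q+1}$, and interpret quotients by continuity when $x_j=x_k$. Then
$$
(1-\alpha)\mu_q(p_j,p_k)=\frac{x_jx_k^\alpha-x_kx_j^\alpha}{x_j-x_k}=\int\frac{x_jx_k}{(x_j+s)(x_k+s)}\,\nu(ds).\tag{9}
$$
Define $U_{jk}=\kappa_{jk}W_{jk}$, where
$$
\alpha\kappa_{jk}=\frac{x_j^\alpha-x_k^\alpha}{x_j-x_k}=\int\frac{s}{(x_j+s)(x_k+s)}\,\nu(ds).\tag{10}
$$
In particular $\kappa_{jj}=x_j^{\alpha-1}=p_j^{-q}$. The identity
$$
\frac{xy+sz}{(x+s)(y+s)}-\frac z{z+s}=\frac{s\,(x-z)(y-z)}{(z+s)(x+s)(y+s)}
$$
gives
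$$
(1-\alpha)\mu_q(p_j,p_k)+\alpha z\kappa_{jk}-z^\alpha=\int\frac{x_j-z}{x_j+s}\cdot\frac{x_k-z}{x_k+s}\cdot\frac{s}{z+s}\,\nu(ds).\tag{11}
$$
As arrays indexed by $(j,k)$, the right sides of (9)–(11) are Gram matrices. By the Schur product theorem, their entrywise products with $W$ are nonnegative definite. This proves $V\ge0$, $U\ge0$ and (7).

Apply $\ell$ to (7), divide by $z^\alpha$ and take the infimum over $z$. The result is $\ell(W)\le\ell(V)^{1-\alpha}\ell(U)^\alpha$, which is (8).

Finally, with $Q=P^{q+1}$, (9) reads
$$(1-\alpha)H_P(X)=\int Q(Q+sI)^{-1}XQ(Q+sI)^{-1}\nu(ds).$$
Continuity follows by dominated convergence. ∎

The array (10) is the Loewner matrix of $x^\alpha$. Entrywise multipliers built from scalar means are also a familiar tool; see Hiai and Kosaki (1999).

**Lemma 2.** *Assume Condition A or B. Let $P>0$ and $W\in\Omega_+$, and let $V,U$ be as in Lemma 1. Then $M(V)>0$ and*
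$$
F(V)-F(W)\ge q^{-1}\operatorname{tr}\{D(W)(W-U)\}.\tag{12}
$$

*Proof.* Put $X=M(V)$, $Y=M(W)$ and $Z=M(U)$. Applying (8) to $\ell=y^\top M(\cdot)y$ shows that $X,Z>0$. Both sides of (12) are therefore continuous in $W\in\Omega_+$, and we may assume $W>0$.

*Under Condition A.* Put $a_i=\operatorname{tr}(B_iW)>0$. By (8), $\operatorname{tr}(B_iV)>0$, and the ratios $r_i=a_i/\operatorname{tr}(B_iV)$ satisfy
$$
a_ir_i^q\le\operatorname{tr}(B_iU).\tag{13}
$$
The block matrix
$$\sum_i\begin{pmatrix}a_i/r_i&a_i\\a_i&a_ir_i\end{pmatrix}\otimes A_i$$
is nonnegative definite. Taking a Schur complement gives $YX^{-1}Y\le\sum_ia_ir_iA_i$, that is,
$$
X^{-1}\le\sum_ir_iN_i,\qquad N_i=a_iY^{-1}A_iY^{-1},\qquad\sum_iN_i=Y^{-1}.\tag{14}
$$
Let $g_i=\operatorname{tr}\{\phi'(Y)A_i\}\ge0$, so that $D=\sum_ig_iB_i$. Since $\psi'(Y^{-1})=Y\phi'(Y)Y$, the function in (5) has partial derivatives $a_ig_i/q$ at $u=(1,\dots,1)$. Use (14), then the tangent bound for (5) evaluated at $u_i=r_i^q$, and then (13):
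$$
\begin{aligned}
\psi(X^{-1})\le\psi\Big(\sum_ir_iN_i\Big)&\le\psi(Y^{-1})+q^{-1}\sum_ia_ig_i(r_i^q-1)\\
&\le\psi(Y^{-1})+q^{-1}\operatorname{tr}\{D(U-W)\}.
\end{aligned}
$$
This is (12).

*Under Condition B.* By (7),
$$
z^\alpha Y\le(1-\alpha)X+\alpha zZ\qquad\text{for all }z>0.\tag{15}
$$
We claim that any positive definite triple satisfying (15) also satisfies
$$
\phi(Y)\le(1-\alpha)\phi(X)+\alpha\phi(Z).\tag{16}
$$
Since $z^\alpha\le1-\alpha+\alpha z$, property (15) survives the substitution $M\mapsto K^\top MK+M_0$. It therefore suffices to treat $\phi=\phi_p$ with $0\le p\le1$.

As in Lemma 1, (15) gives $y^\top Yy\le(y^\top Xy)^{1-\alpha}(y^\top Zy)^\alpha$ for all $y$. Diagonalize $X$ and $Z$ by a common congruence, and apply Hadamard's inequality to the transformed $Y$. This yields
$$\det Y\le(\det X)^{1-\alpha}(\det Z)^\alpha,$$
which is the case $p=0$.

Let $\gamma_j(\cdot)$ denote the $j$th largest eigenvalue. Apply the determinant inequality to the compressions of $X,Y,Z$ to the span of $k$ leading eigenvectors of $Y$. By interlacing,
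$$
\prod_{j\le k}\gamma_j(Y)\le\prod_{j\le k}\gamma_j(X)^{1-\alpha}\gamma_j(Z)^\alpha,\qquad k=1,\dots,m.
$$
Weak majorization of logarithms implies the corresponding inequality for sums of positive powers [Bhatia (1997), Chapter II]. Hence
$$
\operatorname{tr}Y^p\le\sum_j\gamma_j(X)^{p(1-\alpha)}\gamma_j(Z)^{p\alpha}\le(1-\alpha)\operatorname{tr}X^p+\alpha\operatorname{tr}Z^p,
$$
which proves (16).

Since $\alpha/(1-\alpha)=1/q$ and $\phi$ is concave, we conclude that
$$
\phi(X)-\phi(Y)\ge q^{-1}\{\phi(Y)-\phi(Z)\}\ge q^{-1}\operatorname{tr}\{\phi'(Y)(Y-Z)\}.
$$
This is again (12). ∎

*Proof of Theorem 1.* We have $\bar d=\operatorname{tr}\{\phi'(M(W))M(W)\}>0$, so (4) is well defined. For $\varepsilon>0$ put
$$c_\varepsilon=\sum_jw_j(d_j+\varepsilon)^\lambda,\qquad P=(D+\varepsilon I)^\lambda/c_\varepsilon .$$
The matrix $U$ of Lemma 1 satisfies
$$
\operatorname{tr}(DU)=c_\varepsilon^q\sum_jw_jd_j(d_j+\varepsilon)^{-q\lambda}\le c_\varepsilon^q\sum_jw_jd_j^{1-q\lambda}.
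$$
As $\varepsilon\downarrow0$, $H_P(W)$ tends to $W^+$, which therefore lies in $\bar\Omega$. Since $M(W^+)>0$, we may pass to the limit in (12). This gives the first inequality in (6).

Both $\lambda$ and $1-q\lambda$ lie in $[0,1]$, so Jensen's inequality gives
$$
\sum_jw_jd_j^\lambda\le\bar d^{\,\lambda},\qquad\sum_jw_jd_j^{1-q\lambda}\le\bar d^{\,1-q\lambda}.\tag{17}
$$
The second inequality in (6) follows.

If $D>0$, we may take $\varepsilon=0$. Then $M(W^+)>0$ by Lemma 2. Moreover, (8) with $\ell(X)=y^*Xy$ shows that $W>0$ implies $W^+>0$. ∎

*Proof of Theorem 2.* Statement 2 implies statement 1 by Theorem 1. For the converse, work in the eigenbasis of $D$ and put $p_j=d_j/\bar d$. Given an orthonormal basis $o_1,\dots,o_n$, set
$$b_i=D^{1/2}o_i,\qquad B_i=b_ib_i^*,\qquad A_i=e_ie_i^\top/(b_i^*Wb_i)^2 .$$
The resulting A-criterion is
$$
F_o(X)=-\sum_i\frac{(b_i^*Wb_i)^2}{b_i^*Xb_i}.
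$$
Its gradient at $W$ is $\sum_ib_ib_i^*=D$, and $F_o(W)=-\bar d$. For the coordinate basis, $F_o(V)=-\sum_jw_jd_j/p_j=-\bar d$ as well, and $M(V)>0$ for all nearby bases. By statement 1, the coordinate basis is a local minimum of $o\mapsto F_o(V)$.

Fix $j\ne k$ and a scalar $\zeta$ with $|\zeta|=1$, real in the real case. Rotate two basis vectors:
$$o_j=e_j\cos\tau+\zeta e_k\sin\tau,\qquad o_k=e_k\cos\tau-\bar\zeta e_j\sin\tau .$$
At $\tau=0$, the derivatives of $b_j^*Xb_j$ and $b_k^*Xb_k$ are $\pm2\sqrt{d_jd_k}\operatorname{Re}(\zeta X_{jk})$. Stationarity therefore gives
$$
\operatorname{Re}\Big(\zeta\big[2(p_j^{-1}-p_k^{-1})W_{jk}-(p_j^{-2}-p_k^{-2})V_{jk}\big]\Big)=0 .
$$
As $\zeta$ is arbitrary and $p_j\ne p_k$, we obtain $V_{jk}=2W_{jk}/(p_j^{-1}+p_k^{-1})$. This is (4) with $q=\lambda=1$. ∎

## 4. Global convergence

A monotonic iteration may still approach a nonoptimal fixed point on the boundary of $\bar\Omega$. Unlike the simplex, $\bar\Omega$ has a continuum of faces on which this could happen. The next theorem rules it out.

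**Theorem 3 (Global convergence).** *Assume Condition A or B. Let $0<\lambda\le\min(1,1/q)$ and $W^{(0)}\in\Omega$. Assume further that:*

*(a) $D(W)>0$ for all $W\in\Omega_+$;*

*(b) $\phi$ is concave and real analytic on positive definite matrices;*

*(c) no limit point of $M(W^{(t)})$ is singular;*

*(d) if $q=\lambda=1$, then either Condition B holds or the Hessian of $\psi$ is everywhere negative definite.*

*Then the following hold.*

*(i) The whole sequence $W^{(t)}$ converges to a global maximizer $W_\infty$ of $F$ on $\Omega_+$.*

*(ii) The gap $F(W_\infty)-F(W^{(t)})$ is nonincreasing and is $O(t^{-1-\delta})$ for some $\delta>0$.*

*(iii) Suppose that the Hessian of $\phi$ at $M(W_\infty)$ is negative definite on the range of $M$. Suppose also that $\operatorname{rank}W_\infty$ equals the multiplicity of the largest eigenvalue of $D(W_\infty)$ (strict complementarity). Then both the gap and $\|W^{(t)}-W_\infty\|$ tend to zero geometrically.*

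Conditions (a) and (c) correspond to conditions (a) and (d) of Yu (2010, Theorem 2). Analyticity takes the place of strict concavity. The maximizer need not be unique or of full rank, even in part (iii).

Three standard ideas enter the proof. Step 2 follows Absil, Mahony and Andrews (2005) and Attouch and Bolte (2009), applied to the factorization $W=RR^*$ of Burer and Monteiro (2003). Step 3 uses an invariant cone, as in Perron's theory of asymptotically constant recurrences. Step 4 draws quadratic growth from strict complementarity, as in Drusvyatskiy and Lewis (2018).

*Proof.* By (a) and Theorem 1, every iterate lies in $\Omega$. By (c), the closed convex hull $\mathcal C$ of the iterates is a compact subset of $\Omega_+$. On $\mathcal C$ the eigenvalues of $D$ stay in a compact subinterval of $(0,\infty)$. Below, $c$ and $C$ denote positive constants that do not depend on $t$. For an iterate $W$, put
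$$
S=\bar dI-D,\qquad\sigma^2=\operatorname{tr}(WS^2)=\sum_jw_j(d_j-\bar d)^2,\qquad P=\frac{D^\lambda}{\operatorname{tr}(WD^\lambda)} .
$$

*Step 1: step length and gain.* We show that
$$
\|W^+-W\|\le C\sigma,\qquad F(W^+)-F(W)\ge c\sigma^2.\tag{18}
$$
Since $\mu_q(p_j,p_k)$ lies between $p_j$ and $p_k$, and $|W_{jk}|^2\le w_jw_k$,
$$
\|W^+-W\|^2\le\sum_{j,k}\{(p_j-1)^2+(p_k-1)^2\}w_jw_k=2\sum_jw_j(p_j-1)^2 .
$$
The last sum is the variance of the $p_j$ under the weights $w_j$. It is at most $C\sigma^2$, because $p_j$ is a uniformly Lipschitz function of $d_j$. This proves the first bound.

If $(q,\lambda)\ne(1,1)$, one of the exponents in (17) lies in $(0,1)$. That power function is strongly concave on the relevant interval, so its Jensen gap is at least $c\sigma^2$. The second bound then follows from (6).

Now let $q=\lambda=1$, and use the notation of Lemma 2. Here
$$\operatorname{tr}\{D(U-W)\}=0,\qquad v\equiv\operatorname{tr}\{D(W^+-W)\}=\sigma^2/\bar d .$$
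Suppose Condition B holds. For $0\le\tau\le1$ put $Y_\tau=(1-\tau)Y+\tau X$ and $Z_\tau=(1-\tau)Z+\tau X$. Both $(X,Y,Z)$ and $(X,X,X)$ satisfy (15), and hence so does $(X,Y_\tau,Z_\tau)$. Concavity and Taylor's theorem give
$$
\phi(Z_\tau)\le\phi(Y)+\tau v,\qquad\phi(Y_\tau)\ge\phi(Y)+\tau v-C\tau^2\sigma^2 .
$$
By (16) with $\alpha=1/2$, we get $\phi(X)-\phi(Y)\ge\tau v-2C\tau^2\sigma^2$. A small fixed $\tau$ yields (18).

Otherwise Condition A holds, and $\psi$ is strongly concave on compact convex sets. By (13) and (14), $\operatorname{tr}\{\psi'(Y^{-1})(X^{-1}-Y^{-1})\}\le0$. Thus
$$\phi(X)-\phi(Y)\ge c\|X^{-1}-Y^{-1}\|^2\ge c'\|X-Y\|^2 .$$
Taylor's theorem also gives $\phi(X)-\phi(Y)\ge v-C\|X-Y\|^2$. Together these yield (18).

*Step 2: convergence of the iterates.* Let $F_\infty=\lim F(W^{(t)})$ and $\Delta_t=F_\infty-F(W^{(t)})$. If some $\Delta_t$ is zero, the sequence is eventually constant by (18). So assume that all $\Delta_t>0$.

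For $n\times n$ matrices $R$, put $G(R)=F(RR^*/\|R\|^2)$. If $W=RR^*\in\Omega_+$, then $G$ is real analytic near $R$. Its gradient there is $-2SR$, which has norm $2\sigma$.

The inequality of Łojasiewicz (1963) states that a function $G$, real analytic near $\bar R$, satisfies $|G(R)-G(\bar R)|^\beta\le C\|\nabla G(R)\|$ near $\bar R$, for some $\beta\in(0,1)$. The limit points of $(W^{(t)})^{1/2}$ form a compact set on which $G=F_\infty$. Cover this set by finitely many such neighborhoods, and increase $\beta$ if necessary. We obtain $\beta\in(1/2,1)$ such that $\Delta_t^\beta\le C\sigma_t$ for all large $t$.

For such $t$, concavity of $x^{1-\beta}$ and (18) give
$$
\Delta_t^{1-\beta}-\Delta_{t+1}^{1-\beta}\ge(1-\beta)\Delta_t^{-\beta}(\Delta_t-\Delta_{t+1})\ge c\sigma_t .
$$
Hence $\sum_t\sigma_t<\infty$, and by (18) the iterates converge to some $W_\infty\in\mathcal C$. Likewise, convexity of $x^{1-2\beta}$ gives
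$$
\Delta_{t+1}^{1-2\beta}-\Delta_t^{1-2\beta}\ge(2\beta-1)\Delta_t^{-2\beta}(\Delta_t-\Delta_{t+1})\ge c .
$$
So $\Delta_t=O(t^{-1/(2\beta-1)})$, which proves (ii).

*Step 3: optimality of the limit.* By Lemma 1, the linear maps $H_t=H_{P_t}$ converge to $H_\infty=H_{P_\infty}$. The map $H_\infty$ is self-adjoint on $\mathbb H$. Its eigenvalues are the means of pairs of eigenvalues of $P_\infty$. They are positive, and the largest is the largest eigenvalue $\rho$ of $P_\infty$. We claim that $\rho\le1$.

Suppose that $\rho>1$. Let $\mathcal E\subset\mathbb H$ be the eigenspace of $H_\infty$ for $\rho$, and let $\rho'\in[0,\rho)$ bound the other eigenvalues. Choose $\varepsilon>0$ with
$$\rho-2\varepsilon>\max(1,\rho'+2\varepsilon).$$
Choose $T$ so that $H_t-H_\infty$ has operator norm at most $\varepsilon$ for $t\ge T$.

Take $0\ne X_T\in\mathcal E$, and put $X_{t+1}=H_t(X_t)$. Let $a_t$ and $b_t$ be the norms of the components of $X_t$ in $\mathcal E$ and $\mathcal E^\perp$. If $b_t\le a_t$, then
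$$
a_{t+1}\ge(\rho-2\varepsilon)a_t,\qquad b_{t+1}\le(\rho'+2\varepsilon)a_t\le a_{t+1}.
$$
By induction, $X_t$ is unbounded.

On the other hand, $W^{(T)}>0$, so $-CW^{(T)}\le X_T\le CW^{(T)}$ for some $C$. Each $H_t$ preserves order and maps $W^{(t)}$ to $W^{(t+1)}$. Therefore $-CW^{(t)}\le X_t\le CW^{(t)}$ for all $t\ge T$, and $X_t$ is bounded. This contradiction proves the claim.

At $W_\infty$ we thus have $d_j^\lambda\le\sum_kw_kd_k^\lambda\le\bar d^{\,\lambda}$ for all $j$, that is, $S_\infty\ge0$. By concavity, every $X\in\Omega_+$ satisfies
$$F(X)\le F(W_\infty)-\operatorname{tr}(S_\infty X)\le F(W_\infty).$$
This proves (i).

*Step 4: the linear rate.* Let $\Pi$ be the orthogonal projection onto the range of $W_\infty$. Since $S_\infty\ge0$ and $\operatorname{tr}(S_\infty W_\infty)=0$, strict complementarity gives $S_\infty\ge c(I-\Pi)$.

Take $W=W^{(t)}$ with $t$ large, and write $\Delta=\Delta_t$ and $R=W^{1/2}$. The Hessian assumption gives
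$$
\Delta\ge\operatorname{tr}(S_\infty W)+c\|M(W-W_\infty)\|^2 .
$$
Hence $\|M(W-W_\infty)\|$ and $\|(I-\Pi)R\|$ are at most $C\sqrt\Delta$. The same then holds for $\|W-W'\|$, where $W'=\Pi W\Pi$.

Consider the linear map $\Lambda(X)=(M(X),\operatorname{tr}X)$ on the subspace $\Pi\mathbb H\Pi$. The preceding bounds give $\|\Lambda(W'-W_\infty)\|\le C\sqrt\Delta$. Let $W^\circ$ be the point of $W_\infty+\ker\Lambda$ nearest to $W'$. Then $\|W^\circ-W'\|\le C\sqrt\Delta$. For large $t$, both $W'$ and $W^\circ$ are uniformly positive definite on the range of $\Pi$. In particular $W^\circ\in\Omega_+$ and $F(W^\circ)=F_\infty$.

Taking the inverse on the range of $\Pi$, put
$$E=(W^\circ)^{1/2}(W')^{-1/2}\Pi R-R .$$
Then $W^\circ=(R+E)(R+E)^*$ and $\|E\|\le C\sqrt\Delta$. Using concavity, $\operatorname{tr}(SW)=0$ and $S_\infty\ge0$, we get
$$
\begin{aligned}
\Delta\le-\operatorname{tr}(SW^\circ)&=-2\operatorname{Re}\operatorname{tr}(E^*SR)-\operatorname{tr}(E^*SE)\\
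&\le C\sigma\sqrt\Delta+C\|S-S_\infty\|\Delta .
\end{aligned}
$$
Since $S\to S_\infty$, it follows that $\Delta_t\le C\sigma_t^2$ for large $t$. By (18), $\Delta_{t+1}\le(1-c)\Delta_t$ and $\|W^{(t+1)}-W^{(t)}\|\le C\sqrt{\Delta_t}$. This proves (iii). ∎

**Corollary 1.** *Suppose that $M(X)\ne0$ for every nonzero $X\ge0$. Let $W^{(0)}\in\Omega$ and $0<\lambda\le\min(1,1/q)$. Conclusions (i) and (ii) of Theorem 3 hold in each of the following cases, and (iii) requires only strict complementarity:*

1. *$\phi=\phi_0$, for any moment map and any $q>0$;*
2. *$\phi=\phi_p$ with $p<0$, for separable $M$, $q=\max(1,-p)$ and $(p,\lambda)\ne(-1,1)$;*
3. *the likelihood (3), for any $q>0$.*

*Proof.* Condition A or B holds by the examples following Theorem 1. In each case $\phi'>0$, so $y^*Dy=\operatorname{tr}\{\phi'M(yy^*)\}>0$ for $y\ne0$. This gives (a). The criterion is concave and analytic, and its Hessian is negative definite on the range of $M$. It tends to $-\infty$ as $M(W)$ approaches a singular matrix, so (c) follows from monotonicity. Condition (d) needs checking only for $-1<p<0$, where $\psi(N)=\operatorname{tr}N^{-p}$ has a negative definite Hessian. ∎

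The case $(p,\lambda)=(-1,1)$ must be excluded, since (1) can then cycle [Zhao (2025), Example 1].

## 5. Further remarks and illustrations

Four small examples show what fails when the update or the hypotheses are changed. Throughout, let
$$
u=(1,1)^\top/\sqrt2,\qquad W_\varepsilon=(1-\varepsilon)uu^\top+\varepsilon(I-uu^\top),\qquad D_0=\operatorname{Diag}(1/2,\,3/2).
$$

*Two-sided multiplication.* Consider $W^+\propto D^\gamma WD^\gamma$, for any $\gamma>0$. Choose an orthonormal basis $o_1,o_2$ with $o_2$ parallel to $D_0^{\gamma+1/2}u$, and put $b_i=D_0^{1/2}o_i$. Both $b_i^\top u$ are nonzero, while $b_1^\top D_0^\gamma u=0$. The likelihood
$$F(W)=\sum_i(b_i^\top u)^2\log(b_i^\top Wb_i)$$
has gradient $D_0$ at $W_0$. As $\varepsilon\downarrow0$, $F(W_\varepsilon)$ stays bounded but $F(W_\varepsilon^+)\to-\infty$.

*Addition of logarithms.* Consider $W^+\propto\exp(\log W+\lambda\log D)$, for any $\lambda>0$. Let
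$$
F(W)=\tfrac12\log W_{11}+\tfrac18\log W_{22}+\tfrac38\log W_{33},
$$
and start at $\tfrac12\operatorname{Diag}(1,W_\varepsilon)$, where the gradient is $\operatorname{Diag}(1,D_0)$. As $\varepsilon\downarrow0$,
$$\exp(\log W_\varepsilon+\lambda\log D_0)\to k\,uu^\top,\qquad k=\exp\{\lambda u^\top(\log D_0)u\}=(3/4)^{\lambda/2}.$$
The change in $F$ therefore tends to $\log\{2\sqrt k/(1+k)\}$, which is negative.

*The Petz iteration.* Consider $W^+=W^{1/2}DW^{1/2}$ for $F(W)=\frac14\log W_{11}+\frac34\log W_{22}$. The gradient at $W_0$ is $D_0$, with determinant $3/4$. Hence $\det W^+\le\frac45\det W$ on a small closed neighborhood of $W_0$ that contains no maximizer.

On that neighborhood, $W^{1/2}$ is within $O(\sqrt{\det W})$ of the leading eigenprojection of $W$. Since $\operatorname{tr}\{W(D-I)\}=0$, it follows that $\|W^+-W\|\le C\sqrt{\det W}$. Starting from $W_\varepsilon$, the steps thus have total length $O(\sqrt\varepsilon)$. For small $\varepsilon>0$ the iterates never leave the neighborhood, and they converge to a nonoptimal point.

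In this example and the previous one, Algorithm I with $q=\lambda=1$ reaches an optimum in one step.

*Separability.* It cannot be dropped from Condition A. Put $J=W_\varepsilon D_0W_\varepsilon$, $M(X)=J^{-1/2}XJ^{-1/2}$ and $\phi=\phi_{-1}$. Then
$$F(X)=-\operatorname{tr}(JX^{-1}),\qquad D(W_\varepsilon)=D_0,\qquad F(W_\varepsilon)=-1.$$
For any $q$ and $\lambda$, the update (4) tends to a matrix $V$ of unit trace as $\varepsilon\downarrow0$. This $V$ is positive definite, because the Gram matrix (9) is nonsingular when $p_1\ne p_2$. Consequently $F(W_\varepsilon^+)\to-u^\top V^{-1}u<-1$.

The rates in Theorem 3 concern the iterates themselves, but their constants depend on the problem and on the starting point. We have not obtained a bound that is uniform over problems, such as the $(\log n)/t$ bound of Lin, Cheng and Li (2021) for averages of their nonmonotonic iteration.
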